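# Sharp Limits on the Cosine Similarity of Convex Regression with Noisy Gaussian Features

Claude

*Autonomous unpublished manuscript*

**Abstract:** Alrashdi, Alazmi and Alrasheedi computed the limiting risk and cosine similarity of generalized penalized constrained regression (G-PCR) for a given separable penalty and box. This paper determines how far the similarity can be improved. We assume Gaussian features, feature errors and noise, proportional dimensions $n$ and $p$, and i.i.d. centered coefficients with a known law of finite variance. We identify a similarity $\varrho_\star$ that no convex loss and data-independent convex penalty can asymptotically exceed, even with an oracle penalization factor. Here, ties are broken by least norm and the norm of the estimate has a deterministic order. The G-PCR approaches $\varrho_\star$, and attains it for bounded coefficients. In the bounded case, unless a specific Gaussian smoothing of the coefficient law is log-concave, our optimal program has a box that excludes the target vector. Its rescaled output then has risk strictly between the Bayes message passing risk and the Celentano–Montanari barrier for convex penalties. For finite alphabets, $1-\varrho_\star^2$ decays exponentially in $n/p$, with an exponent that we compute, whereas that barrier decays no faster than $p/n$.

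**Keywords:** penalized regression; cosine similarity; box constraint; noisy features; lower bounds

**MSC:** 62J05; 62J07; 62E20

## 1. Introduction

### 1.1. Notations and Definitions

For vectors of any length, put $\langle\mathbf u,\mathbf v\rangle=\mathbf u^\top\mathbf v/p$ and $\|\mathbf u\|^2=\langle\mathbf u,\mathbf u\rangle$. The Euclidean norm is $\|\cdot\|_2$, and $\mathbb B_M=\{\mathbf u:\|\mathbf u\|\le M\}$. The standard normal tail function is $Q$. "With high probability" (w.h.p.) means with probability tending to one as $p\to\infty$. Convex functions are proper and closed, and may take the value $+\infty$.

Two definitions are used throughout.

- The **denoiser class** $\mathcal D$ consists of the nondecreasing 1-Lipschitz functions on $\mathbb R$. These are exactly the proximal operators $y\mapsto\arg\min_x\frac12(x-y)^2+\widetilde{\mathcal P}(x)$ of convex functions $\widetilde{\mathcal P}$ [16].
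- The **scalar channel** is $Y_\tau=\Theta+\tau H$, where $\Theta\sim p_\Theta$ and $H\sim\mathsf N(0,1)$ are independent. Its posterior mean $m_\tau(y)=\mathbb E[\Theta\mid Y_\tau=y]$ has mean squared error $\mathrm{mmse}(\tau)$ and derivative $\mathrm{Var}(\Theta\mid Y_\tau=y)/\tau^2>0$.

### 1.2. Motivation

Let $\mathbf y=\mathbf X\boldsymbol\theta_0+\boldsymbol\epsilon$, and suppose that only a noisy version $\widehat{\mathbf X}$ of the features is available. The G-PCR estimate is

$$\widehat{\boldsymbol\theta}=\arg\min_{\boldsymbol\theta\in[-L,U]^p}\ \|\widehat{\mathbf X}\boldsymbol\theta-\mathbf y\|_2^2+\alpha\sum_{j=1}^p\widetilde{\mathcal P}(\theta_j).\tag{1}$$

Alrashdi, Alazmi and Alrasheedi [1] derived its limiting prediction risk and its limiting cosine similarity with $\boldsymbol\theta_0$. They used these formulas to tune $\alpha$ for a fixed penalty. We ask how large the similarity can be when the penalty, the box and the loss may all be redesigned.

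A lower bound on the risk of (1) does not answer this question. Convexity limits the slope of the effective denoiser to one. The similarity ignores scale, so a program can imitate a steeper denoiser by shrinking its output. However, shrinking leaves part of the signal in the residual, which raises the effective noise. We solve this trade-off exactly and show that no other convex loss avoids it.

### 1.3. Summary of Contributions and Related Work

Optimal high-dimensional M-estimators were first designed under log-concavity assumptions [5,6]. Later work treated general losses with a ridge penalty [7,8] and interpolators [9].

The closest result is due to Celentano and Montanari [2]. Under a bounded-width condition, they bounded from below the risk of least squares with a convex penalty. They showed that log-concavity decides whether this barrier equals the risk of Bayes approximate message passing (AMP), and they also considered post-processed estimates. Celentano [4] studied the approximate separability of symmetric penalties. Tan, Yang and Rush [3] recently obtained a message passing lower bound for separable penalties under rotationally invariant designs. These results do not determine the best similarity when log-concavity fails.

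Under the assumptions of Section 2, our contributions are as follows.

- Theorem 1 bounds the similarity of least-norm solutions whose norm has a deterministic order. It covers all convex losses and data-independent convex penalties, and needs no separability, symmetry, smoothness or width condition.
- Theorem 2 shows that the G-PCR approaches the bound, and attains it for bounded coefficients.
- Theorem 3 shows that rescaling beats the barrier of [2] exactly when log-concavity fails. For sparse targets, the gain can be almost the entire signal variance (Proposition 1).
- For finite alphabets, Theorem 4 gives the exact exponent of $1-\varrho_\star^2$. It also gives the risk–similarity trade-off among programs with the decoupled limit of [1].

Several ingredients are borrowed. Rescaling a penalized estimate goes back at least to the elastic net [10]. Our optimal denoiser adapts the monotone score projection of Feng, Kao, Xu and Samworth [11]. The perturbation toward $\boldsymbol\theta_0$ in Lemma A4 is the oracle device of [2]. As in [1], the probabilistic tool is the convex Gaussian min–max theorem (CGMT) [12,13].

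## 2. Problem Setup

### 2.1. Dataset Model and Main Assumptions

We use the model of [1] with Gaussian noise. Thus, $\mathbf y=\mathbf X\boldsymbol\theta_0+\boldsymbol\epsilon$ and $\widehat{\mathbf X}=\mathbf X+\mathbf E$, where $\boldsymbol\theta_0,\widehat{\mathbf X},\mathbf E,\boldsymbol\epsilon$ are independent and satisfy the following.

- The entries of $\boldsymbol\theta_0$ are i.i.d. from a fixed law $p_\Theta$ with mean zero and variance $\sigma_\theta^2\in(0,\infty)$.
- The entries of $\widehat{\mathbf X}$ and $\mathbf E$ are i.i.d. $\mathsf N(0,(1-\sigma_e^2)/p)$ and $\mathsf N(0,\sigma_e^2/p)$, respectively, with $0\le\sigma_e^2<1$.
- $\boldsymbol\epsilon\sim\mathsf N(\mathbf 0,\sigma_\epsilon^2\mathbf I_n)$ with $\sigma_\epsilon>0$.
- $n/p\to\zeta\in(0,\infty)$.

Put $\mathbf A=\widehat{\mathbf X}/\sqrt{1-\sigma_e^2}$ and $\bar{\mathbf y}=\mathbf y/\sqrt{1-\sigma_e^2}$. Then

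$$\bar{\mathbf y}=\mathbf A\boldsymbol\theta_0+\sigma_p\boldsymbol\omega,\qquad \sigma_p^2=\frac{\sigma_\epsilon^2+\sigma_e^2\|\boldsymbol\theta_0\|^2}{1-\sigma_e^2}\xrightarrow{P}\sigma^2:=\frac{\sigma_\epsilon^2+\sigma_e^2\sigma_\theta^2}{1-\sigma_e^2},\tag{2}$$

where $\boldsymbol\omega\sim\mathsf N(\mathbf 0,\mathbf I_n)$ is independent of $(\mathbf A,\boldsymbol\theta_0)$.

### 2.2. General Convex Programs

We compare (1) with all programs of the form

$$\widehat{\boldsymbol\theta}_\alpha=\arg\min_{\boldsymbol\theta\in\mathbb R^p}\ \mathfrak L(\mathbf y,\widehat{\mathbf X}\boldsymbol\theta)+\alpha\mathcal P(\boldsymbol\theta),\qquad\alpha>0.\tag{3}$$

The loss $\mathfrak L$ is jointly Borel and convex in its second argument. The penalty $\mathcal P$ is convex and may include constraints. Both are deterministic functions, which may depend on $p$, $p_\Theta$ and the other model parameters.

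We take the minimizer of least norm. Values of $\alpha$ for which no finite minimum is attained are ignored, and events involving all $\alpha$ are measured in outer probability.

This class contains (1), its square-root version, and the general M-estimators described in [1]. In (1), we allow any convex $\widetilde{\mathcal P}$ and $L,U\in[0,\infty]$.

## 3. Sharp Limits

### 3.1. Measures of Performance

The prediction risk and the similarity are

$$\mathsf R(\widehat{\boldsymbol\theta},\boldsymbol\theta_0)=\|\widehat{\boldsymbol\theta}-\boldsymbol\theta_0\|^2,\qquad\varrho(\widehat{\boldsymbol\theta},\boldsymbol\theta_0)=\frac{\langle\widehat{\boldsymbol\theta},\boldsymbol\theta_0\rangle}{\|\widehat{\boldsymbol\theta}\|\,\|\boldsymbol\theta_0\|}.$$

Their scalar counterparts, with $0/0=0$, are

$$r(\xi,\tau)=\mathbb E(\xi(Y_\tau)-\Theta)^2,\qquad\varrho(\xi,\tau)=\frac{\mathbb E[\Theta\,\xi(Y_\tau)]}{\sigma_\theta\sqrt{\mathbb E\,\xi(Y_\tau)^2}}.$$

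A pair $(\xi,\tau)\in\mathcal D\times(0,\infty)$ is **feasible** if

$$\sigma^2+r(\xi,\tau)\le\zeta\tau^2,\tag{4}$$

and **tight** if equality holds. In this notation, Corollaries 1 and 2 of [1] describe the limits of a G-PCR as $r(\xi,\tau)$ and $\varrho(\xi,\tau)$ for a tight pair. Define

$$\varrho_\star=\sup\{\varrho(\xi,\tau):(\xi,\tau)\text{ feasible}\},\qquad\mathsf R_\star=\sigma_\theta^2(1-\varrho_\star^2).\tag{5}$$

### 3.2. The Optimal Similarity

**Theorem 1** (Converse)**.** *Under the assumptions of Section 2, consider any sequence of programs (3) and any $\varepsilon>0$.*

*(i) W.h.p., $\mathsf R(\widehat{\boldsymbol\theta}_\alpha,\boldsymbol\theta_0)>\mathsf R_\star-\varepsilon$ for all $\alpha>0$ simultaneously.*

*(ii) Fix $M>1$ and deterministic scales $\lambda_p>0$. W.h.p., $\varrho(\widehat{\boldsymbol\theta}_\alpha,\boldsymbol\theta_0)<\varrho_\star+\varepsilon$ for all $\alpha$ such that $\lambda_p/M\le\|\widehat{\boldsymbol\theta}_\alpha\|\le M\lambda_p$.*

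**Proof.** See Appendix A.3. □

The matching programs aim at a shrunken copy of the target. For $0<\gamma\le1$, let

$$\xi_{\gamma,\tau}=\arg\min_{\xi\in\mathcal D}\ \mathbb E(\xi(Y_\tau)-\gamma\Theta)^2.\tag{6}$$

By Lemma A2, $y-\xi_{\gamma,\tau}(y)$ is the isotonic regression of $y-\gamma m_\tau(y)$ under the law of $Y_\tau$.

**Theorem 2** (Attainability)**.** *Let the assumptions of Section 2 hold.*

*(i) For every $\varepsilon>0$, the similarity of some G-PCR converges in probability to a limit greater than $\varrho_\star-\varepsilon$.*

*(ii) Suppose that $p_\Theta$ has bounded support, with extreme points $\theta_{\min}$ and $\theta_{\max}$. Then*

$$\varrho_\star=\max\{\varrho(\xi_{\gamma,\tau},\tau):\ 0<\gamma\le1,\ \zeta\tau^2=\sigma^2+r(\xi_{\gamma,\tau},\tau)\}.\tag{7}$$

*For a maximizer $(\gamma,\tau)$, let $\widetilde{\mathcal P}$ have proximal operator $\xi_{\gamma,\tau}$, and set*

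$$[-L,U]=[\gamma\theta_{\min},\gamma\theta_{\max}],\qquad\alpha=2(1-\sigma_e^2)\big(\zeta-\mathbb E\,\xi_{\gamma,\tau}'(Y_\tau)\big).$$

*Then $\alpha>0$, and the solution of (1) satisfies $\varrho(\widehat{\boldsymbol\theta},\boldsymbol\theta_0)\xrightarrow{P}\varrho_\star$.*

**Proof.** See Appendix A.4. □

**Corollary 1** (Optimal Risk)**.** *The infimum of the limiting risk over the programs (3) is $\mathsf R_\star$.*

**Proof.** The estimates in Theorem 2 have convergent norms, by Lemma A5. If their similarity tends to $\varrho>0$, a suitable deterministic multiple $\lambda\widehat{\boldsymbol\theta}$ has limiting risk $\sigma_\theta^2(1-\varrho^2)$. This multiple solves a program (3) with loss $\|\widehat{\mathbf X}\boldsymbol\theta-\lambda\mathbf y\|_2^2$. Theorem 1(i) gives the reverse inequality. □

**Remark 1** (Matched Filter)**.** Let $\tau_0^2=(\sigma^2+\sigma_\theta^2)/\zeta$. This is the noise level of the matched filter $\mathbf A^\top\bar{\mathbf y}/\zeta$. Lemma A3 gives $\mathsf R_\star\le\mathrm{mmse}(\tau_0)$.

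### 3.3. Comparison with Earlier Bounds

Let $\tau_{\rm B}$ be the largest solution of $\zeta\tau^2=\sigma^2+\mathrm{mmse}(\tau)$. The Bayes-AMP risk is $\mathsf R_{\rm B}=\mathrm{mmse}(\tau_{\rm B})$. Let $\tau_{\rm LS}$ be the infimum of $\tau$ over feasible pairs, and put

$$\mathsf R_{\rm LS}=\zeta\tau_{\rm LS}^2-\sigma^2.$$

By Lemma A1, the feasible noise levels form the interval $[\tau_{\rm LS},\infty)$. The coordinate averaging in the proof of Lemma A4 shows that no multivariate proximal operator has smaller denoising risk than the best member of $\mathcal D$. Hence $\mathsf R_{\rm LS}$ is the barrier of [2] for the model (2).

**Theorem 3** (Dichotomy)**.** *If $Y_{\tau_{\rm B}}$ has a log-concave density, then $\mathsf R_{\rm B}=\mathsf R_\star=\mathsf R_{\rm LS}$. Otherwise,*

$$\mathsf R_{\rm B}\le\mathrm{mmse}(\tau_{\rm LS})<\mathsf R_\star<\mathsf R_{\rm LS}.\tag{8}$$

*In the second case, if $p_\Theta$ has bounded support, every maximizer in (7) has $\gamma<1$ and $r(\xi_{\gamma,\tau},\tau)>\mathsf R_{\rm LS}$.*

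**Proof.** See Appendix A.5. □

**Remark 2** (Choice of the Box)**.** It is natural to match the box to the range of the coefficients. When $\gamma<1$, the optimal program of Theorem 2 instead excludes $\boldsymbol\theta_0$ from its feasible set w.h.p. It accepts a larger effective noise in exchange for a better denoiser shape. This is why the post-processing benchmark $\mathrm{mmse}(\tau_{\rm LS})$ in (8) is not attained.

## 4. Sparse Linear Regression

The last gap in (8) can be as large as possible: $\mathsf R_{\rm LS}$ can approach the risk of the zero estimate while $\mathsf R_\star$ approaches zero. The mechanism is the familiar bias of soft thresholding.

**Proposition 1.** *Fix $\sigma,\delta>0$. Let $\Theta=\pm\nu^{-1/2}$ with probability $\nu/2$ each, and $\Theta=0$ otherwise, so that $\sigma_\theta^2=1$. Let $\zeta=2(1+\delta)(1+\sigma^2)\nu\log(1/\nu)$. As $\nu\to0$,*

$$\mathsf R_\star\to0,\qquad\liminf\mathsf R_{\rm LS}\ge\frac{\sigma^2}{\sigma^2+\delta(1+\sigma^2)}.$$

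**Proof.** Put $a=\nu^{-1/2}$ and $\ell=\sqrt{2\log(1/\nu)}$, so that $a=\sqrt{1+\delta}\,\ell\tau_0$. For $1<k<\sqrt{1+\delta}$, the rule $a\,\mathrm{sign}(y)\mathbf 1_{\{|y|>k\ell\tau_0\}}$ has error at most

$$2a^2Q(k\ell)+4Q\big((\sqrt{1+\delta}-k)\ell\big)\to0.$$

Remark 1 gives the first claim.

Next, take a feasible pair with $\tau=\tau_{\rm LS}\le\tau_0$. Then $r(\xi,\tau)\le\mathsf R_{\rm LS}\le1$. Fix $0<k<1$. The event $\Theta=0$ gives $(1-\nu)Q(k\ell)\,\xi(k\ell\tau)_+^2\le1$, so $\xi(k\ell\tau)_+=o(a)$.

On the event $\Theta=a$, the Lipschitz bound therefore gives $a-\xi(Y_\tau)\ge k\ell\tau-\tau|H|-o(a)$. The event $\Theta=-a$ is symmetric. Since $\tau=o(a)$,

$$\mathsf R_{\rm LS}\ge\nu k^2\ell^2\tau^2-o(1)=\frac{k^2(\sigma^2+\mathsf R_{\rm LS})}{(1+\delta)(1+\sigma^2)}-o(1).$$

Rearrange and let $k\uparrow1$. □

## 5. Finite-Alphabet Target Vectors

### 5.1. The Risk–Similarity Trade-Off

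Let $p_\Theta$ have finitely many atoms $a_1<\dots<a_J$, with minimum spacing $\Delta$ and minimum probability $\pi_0$. Define

$$I(r_0)=\frac{\Delta^2r_0}{8\sigma_\theta^2(\sigma^2+r_0)},\qquad0<r_0\le\sigma_\theta^2.$$

In this section, $\zeta\to\infty$ after $p\to\infty$, and $C>0$ depends only on $p_\Theta$ and $\sigma$.

**Theorem 4** (Exact Exponents)**.**

*(i) For large $\zeta$, every feasible pair with $r(\xi,\tau)\le r_0$ satisfies $1-\varrho(\xi,\tau)^2\ge C\zeta^{-5/2}e^{-\zeta I(r_0)}$.*

*(ii) For each $r_0\in(0,\sigma_\theta^2)$, a G-PCR with a piecewise linear penalty has limiting risk $r_0+o(1)$ and limiting similarity satisfying $1-\varrho^2\le e^{-\zeta(I(r_0)-o(1))}$.*

*(iii) For large $\zeta$, we have $\mathsf R_{\rm LS}\ge C/\zeta$, whereas*

$$\lim_{\zeta\to\infty}-\frac1\zeta\log(1-\varrho_\star^2)=\frac{(1-\sigma_e^2)\Delta^2}{8(\sigma_\epsilon^2+\sigma_\theta^2)}.\tag{9}$$

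**Proof.** (i) We may assume $\xi\ne0$. Since $r(\xi,\tau)\le\sigma_\theta^2$, the number $c=\mathbb E\xi^2/\mathbb E[\Theta\xi]$ lies in $(0,2]$. Put $\eta=\xi/c$, $k=(1-c)_+$, and $d=r(\eta,\tau)=\sigma_\theta^2(1-\varrho(\xi,\tau)^2)$. Then

$$r(\xi,\tau)=d+(1-c)^2(\sigma_\theta^2-d)\ge k^2\sigma_\theta^2.$$

Hence $k^2\sigma_\theta^2\le r_0$ and $\zeta\tau^2\ge\sigma^2+k^2\sigma_\theta^2$. Together, these give $k\Delta/(2\tau)\le\sqrt{2\zeta I(r_0)}$.

Take atoms $a$ and $a+\Delta$, and let $0<w<\Delta$. Let $[y_1,y_2]$ be centered at $a+\Delta/2$ and have length $(1-k)(\Delta-w)$. Since $\eta$ is $(1-k)^{-1}$-Lipschitz, $\eta(y_2)-\eta(y_1)\le\Delta-w$. Thus, either $\eta(y_1)\ge a+w/2$ or $\eta(y_2)\le a+\Delta-w/2$. By monotonicity,

$$r(\eta,\tau)\ge\frac{\pi_0w^2}4\,Q\Big(\frac{k\Delta+w}{2\tau}\Big).\tag{10}$$

Choose $w=1/\zeta$, and use $\tau\ge\sigma/\sqrt\zeta$ and $Q(x)\ge Ce^{-x^2/2}/(1+x)$.

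(ii) Put $\gamma=1-\sqrt{r_0}/\sigma_\theta$. Let $\xi$ be the continuous staircase with levels $\gamma a_i$ that rises with slope one on the interval of length $\gamma(a_{i+1}-a_i)$ centered at $(a_i+a_{i+1})/2$. Its penalty has domain $[\gamma a_1,\gamma a_J]$ and slope $(1-\gamma)(a_i+a_{i+1})/2$ on $(\gamma a_i,\gamma a_{i+1})$.

Since $\xi$ is bounded, the intermediate value theorem gives a tight pair $(\xi,\tau)$, and $\tau\to0$. For $\zeta>1$, Lemma A5 realizes this pair by a G-PCR. We have $\xi(Y_\tau)=\gamma\Theta$ unless $\tau|H|>(1-\gamma)\Delta/2$. Therefore $r(\xi,\tau)\to r_0$ and $\zeta\tau^2\to\sigma^2+r_0$, while

$$\sigma_\theta^2(1-\varrho^2)\le r(\xi/\gamma,\tau)\le2(a_J-a_1)^2\,Q\Big(\frac{(1-\gamma)\Delta}{2\tau}\Big).$$

This is the claimed exponent.

(iii) Inequality (10) also holds with $k=0$ for every $\eta\in\mathcal D$. Apply it to a feasible pair at $\tau_{\rm LS}$, with $w=\sigma/\sqrt\zeta$, to obtain $\mathsf R_{\rm LS}\ge C/\zeta$.

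A feasible pair with positive similarity and $r>\sigma_\theta^2$ can be scaled down to one with $r\le\sigma_\theta^2$. Thus, (i) with $r_0=\sigma_\theta^2$ bounds $1-\varrho_\star^2$ from below. Part (ii) with $r_0\uparrow\sigma_\theta^2$ matches this bound. By (2), $I(\sigma_\theta^2)$ is the right side of (9). □

**Remark 3** (No Gain over the Matched Filter)**.** The exponent (9) equals $\Delta^2/(8\zeta\tau_0^2)$, which is the exponent obtained by rounding the matched filter. In contrast, rounding $Y_{\tau_{\rm B}}$ shows that $\mathsf R_{\rm B}$ has exponent at least $\Delta^2/(8\sigma^2)$.

### 5.2. Binary Target Vectors

Let $\Theta=\pm1$ with equal probabilities. Section 5.2 of [1] uses a ridge penalty with $L=U=1$. Up to scale, its denoiser clips $y$ to $[-b,b]$ for some $b\ge1$. Writing $Z$ for the clipped value of $1+\tau H$, we have $1-\varrho^2=\mathrm{Var}(Z)/\mathbb EZ^2$. Now $Z=1+\tau H$ for $-2/\tau\le H\le0$, and $\tau^2$ is of order $1/\zeta$. Hence $1-\varrho^2\ge C/\zeta$ for every $\alpha$.

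The construction in Theorem 4(ii) is a box-constrained sum of absolute values program [14] for a shrunken alphabet. Here it reduces to the unpenalized box relaxation [15] on $[-\gamma,\gamma]^p$. Merely shrinking the box thus makes $1-\varrho^2$ exponentially small, and the exponent approaches the optimum (9) as $\gamma\downarrow0$.

The exact optimizer is also explicit:

$$\xi_{\gamma,\tau}(y)=\mathrm{sign}(y)\min\{|y|,\gamma\tanh(|y|/\tau^2)\}.$$

Indeed, the unique minimizer in (6) is odd, so it satisfies $|\xi(y)|\le|y|$. The displayed function is pointwise optimal under this restriction, and it belongs to $\mathcal D$. Its penalty is even, with $\widetilde{\mathcal P}'(\theta)=(\tau^2\operatorname{artanh}(\theta/\gamma)-\theta)_+$ on $[0,\gamma)$.

## 6. Conclusions

For the Gaussian model of [1], we found the largest limiting similarity of the programs (3), under the tie-breaking and scale conditions of Theorem 1. The square loss and a separable penalty suffice to approach it. When log-concavity fails, the optimum requires deliberate shrinkage, and undoing that shrinkage gives a risk below the known barrier for convex penalties. Our constructions use the law $p_\Theta$. Penalties learned from the data and correlated features are not covered.

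## Appendix A. Proof of the Main Results

### Appendix A.1. Main Analysis Tool: CGMT

Let $\mathbf G,\mathbf g,\mathbf h$ have independent standard normal entries. For compact sets $\mathcal S,\mathcal W$ and a continuous function $\Xi$, define

$$\mathrm{PO}=\min_{\mathbf r\in\mathcal S}\max_{\mathbf w\in\mathcal W}\ \langle\mathbf w,\mathbf G\mathbf r/\sqrt p\rangle+\Xi(\mathbf r,\mathbf w),$$

$$\mathrm{AO}=\min_{\mathbf r\in\mathcal S}\max_{\mathbf w\in\mathcal W}\ \|\mathbf r\|\langle\mathbf g,\mathbf w\rangle-\|\mathbf w\|\langle\mathbf h,\mathbf r\rangle+\Xi(\mathbf r,\mathbf w).$$

The CGMT [12] states that $\mathbb P(\mathrm{PO}<t)\le2\mathbb P(\mathrm{AO}\le t)$. If the sets are convex and $\Xi$ is convex–concave, then also $\mathbb P(\mathrm{PO}>t)\le2\mathbb P(\mathrm{AO}\ge t)$.

Both inequalities persist if $\mathcal W=\mathbb R^n$ and a closed convex function of $\mathbf r$ is added. To see this, use increasing balls and increasing Moreau envelopes. Minima over a compact set converge along increasing sequences of continuous functions.

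### Appendix A.2. The Scalar Problem

Inside expectations, functions are evaluated at $Y_\tau$.

**Lemma A1** (Changing the Noise Level)**.**

*(a) Let $\eta$ be nondecreasing and square integrable, and let $0<\tau'<\tau$. Put $\tilde\eta(y)=\mathbb E\,\eta(y+\sqrt{\tau^2-\tau'^2}H)$. Then $\tilde\eta$ is nondecreasing, inherits any Lipschitz bound of $\eta$, and satisfies $r(c\tilde\eta,\tau')\le r(c\eta,\tau)$ for all $c\ge0$. The inequality is strict if $c\eta$ is nonconstant.*

*(b) For $\xi\in\mathcal D$ and $\lambda\ge1$, there is $\xi^\lambda\in\mathcal D$ with*

$$|\xi^\lambda(\Theta+\lambda\tau H)-\xi(Y_\tau)|\le(\lambda-1)|\xi(Y_\tau)-\Theta|.$$

*In particular, $r(\xi^\lambda,\lambda\tau)\le\lambda^2r(\xi,\tau)$.*

**Proof.** Part (a) is the conditional Jensen inequality. For (b), write $\xi=\mathrm{prox}_{\widetilde{\mathcal P}}$, and put $\xi^\lambda=\mathrm{prox}_{\lambda\widetilde{\mathcal P}}$ and $x=\xi(Y_\tau)$. Since $Y_\tau-x\in\partial\widetilde{\mathcal P}(x)$, the map $\xi^\lambda$ sends

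$$x+\lambda(Y_\tau-x)=\Theta+\lambda\tau H-(\lambda-1)(x-\Theta)$$

to $x$. Its Lipschitz bound gives the claim. □

Part (a) shows, in particular, that $\mathrm{mmse}$ is strictly increasing.

**Lemma A2** (The Projection)**.** *Let $0<\gamma\le1$, $m=m_\tau$, $\xi=\xi_{\gamma,\tau}$, and $\psi=\mathrm{id}-\xi$.*

*(a) For every nondecreasing square-integrable $\phi$, we have $\mathbb E[(\xi-\gamma m)\phi]\le0$. Equality holds for $\phi=\psi$ and for constants.*

*(b) On every compact interval, the slope of $\xi$ is bounded away from zero.*

*(c) $\tau^2\,\mathbb E\xi'\le r(\xi,\tau)$.*

**Proof.** First define $\psi$ as the $L^2$ projection of $\psi_0=\mathrm{id}-\gamma m$ onto the cone of nondecreasing functions, and put $\xi=\mathrm{id}-\psi$. Part (a) is the optimality condition for this projection.

Let $F$ be the distribution function of $Y_\tau$. The standard formula for isotonic regression gives $\psi=\Psi'\circ F$, where $\Psi$ is the greatest convex minorant of $u\mapsto\int_0^u\psi_0\circ F^{-1}$; see, e.g., [11]. The minorant is tangent at interior contact points and locally affine elsewhere. Hence $\psi$ is continuous, equals $\psi_0$ on a closed set, and is locally constant off that set.

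For $y<y'$, there are therefore points $y\le z\le z'\le y'$ with

$$\xi(y')-\xi(y)=(y'-y)-(z'-z)+\gamma\big(m(z')-m(z)\big).$$

Since $m'$ is positive and continuous, (b) follows. As $\psi$ is nondecreasing, we also get $\xi\in\mathcal D$. Every member of $\mathcal D$ is the identity minus a nondecreasing function, so $\xi$ is the unique minimizer in (6).

Finally, (a) gives $\mathbb E[(\xi-\Theta)\psi]=(\gamma-1)\mathbb E[m\psi]$. This is nonpositive because $m$ and $\psi$ are nondecreasing and $\mathbb Em=0$. Substituting $\psi=\tau H-(\xi-\Theta)$ and applying Stein's identity gives (c). □

Call $(\tau,c,\eta)$ an **admissible triple** if $c\ge0$, $\eta$ is nondecreasing, and $(c\eta,\tau)$ is feasible. Its **value** is $r(\eta,\tau)$.

**Lemma A3** (Optimal Triples)**.**

*(a) The minimum value of an admissible triple exists and equals $\mathsf R_\star$. It is right-continuous in $\zeta$, and $0<\mathsf R_\star\le\mathrm{mmse}(\tau_0)<\sigma_\theta^2$.*

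*(b) For an optimal triple, $(c\eta,\tau)$ is tight and $c\le1$. If $c>0$, then $c\eta=\xi_{\gamma,\tau}$ for some $\gamma\in[c,1]$. If $\Theta$ is bounded, then $c>0$.*

**Proof.** (a) The triple $(\tau_0,0,m_{\tau_0})$ is admissible, and every value is at least $\mathrm{mmse}(\sigma/\sqrt\zeta)>0$. Optimizing the scale of $\eta$ for fixed $c\eta$ shows that the infimum over $c>0$ is $\mathsf R_\star$.

Triples with $c=0$ do not lower this infimum. For such a triple with value below $\sigma_\theta^2$, approximate $\eta$ in $L^2$ by a bounded nondecreasing Lipschitz function $\phi$. Then $\mathbb E[\Theta\phi]>0$, so $(c'\phi,\tau)$ is feasible for small $c'>0$.

Now take triples admissible at ratios $\zeta_k\to\zeta$, with values bounded away from $\sigma_\theta^2$ from below it. By (4), $\tau_k$ is bounded away from zero. It is bounded above because $\mathrm{mmse}(\tau)\to\sigma_\theta^2$ as $\tau\to\infty$. The $L^2$ norms of $\eta_k$ are bounded above and away from zero, so (4) also bounds $c_k$. By monotonicity, the $\eta_k$ are locally uniformly bounded.

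Helly's theorem gives a subsequential limit $(\tau,c,\eta)$ with $\eta_k(Y_{\tau_k})\to\eta(Y_\tau)$ almost surely. By Fatou's lemma, the limit is admissible at $\zeta$, and its value is at most the lower limit of the values. This proves attainment. Since $\mathsf R_\star$ is nonincreasing in $\zeta$, it also proves right-continuity.

(b) If (4) were strict, Lemma A1(a) would lower the value. Thus, optimal triples are tight. Optimality under $(c,\eta)\mapsto(c/t,t\eta)$ gives $\mathbb E\eta^2=\mathbb E[\Theta\eta]$, and hence

$$r(c\eta,\tau)=\mathsf R_\star+(1-c)^2(\sigma_\theta^2-\mathsf R_\star).$$

If $c>1$, replacing $c$ by 1 gives an optimal triple that is not tight, which is impossible. If $c=0$, then $\eta=m_\tau$. For bounded $\Theta$ this function is Lipschitz, and a small positive $c$ gives the same contradiction.

Let $c>0$. No $\xi\in\mathcal D$ strictly improves on $c\eta$ for both convex functionals $\mathbb E(\xi-c\Theta)^2$ and $\mathbb E(\xi-\Theta)^2$. By separation in $\mathbb R^2$, the function $c\eta$ minimizes a convex combination of the two. Up to a constant, this combination is $\mathbb E(\xi-\gamma\Theta)^2$ with $\gamma\in[c,1]$. □

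### Appendix A.3. The Converse: Proof of Theorem 1

Part (ii) follows from part (i). Indeed, the class (3) is closed under positive deterministic rescaling of its output. If (ii) fails, some multiple $t\widehat{\boldsymbol\theta}_\alpha/\lambda_p$, with $t$ in a fixed finite grid, has risk below $\mathsf R_\star$ by a fixed amount, apart from an event of vanishing probability.

For (i), fix $0<\varepsilon<\mathsf R_\star$ and put

$$B=\{\boldsymbol\theta:\|\boldsymbol\theta-\boldsymbol\theta_0\|^2\le\mathsf R_\star-\varepsilon\}.$$

There are positive constants $m_0,M,M'$ such that, w.h.p., every $\boldsymbol\theta\in B$ satisfies $m_0\le\|\boldsymbol\theta\|\le M$ and $\|\mathbf A\boldsymbol\theta\|\le M'$. We show that whenever a point of $B$ reaches given levels of loss and penalty, some other point does better.

#### Appendix A.3.1. A Bound in the Sequence Model

For a deterministic nonempty compact convex set $K\subset\mathbb B_M$, define

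$$f_K(\mu,\kappa)=\max_{\boldsymbol\theta\in K}\Big\{\langle\mu\boldsymbol\theta_0+\mathbf h,\boldsymbol\theta\rangle-\frac\kappa2\|\boldsymbol\theta\|^2\Big\},\qquad F_K=\mathbb Ef_K.$$

The function $f_K$ is convex in $\mathbf z=\mu\boldsymbol\theta_0+\mathbf h$, with subgradients of Euclidean norm at most $M/\sqrt p$. For an independent copy $\mathbf z'$, the Efron–Stein inequality [17] gives

$$\mathrm{Var}(f_K)\le\frac{M^2}p\,\mathbb E\max_j(z_j-z_j')^2\to0,$$

because $z_j$ has finite variance. A finite net then gives $f_K-F_K\xrightarrow{P}0$ uniformly on bounded sets of $(\mu,\kappa)$, for every sequence of sets $K$.

**Lemma A4.** *For every rectangle $\Lambda=[-\mu_0,\mu_0]\times[0,\kappa_0]$, there is $\delta>0$ with the following property. For every sequence of sets $K$ as above, w.h.p. no $\boldsymbol\theta_1\in K\cap B$ and $(\mu,\kappa)\in\Lambda$ satisfy both*

$$\langle\mu\boldsymbol\theta_0+\mathbf h,\boldsymbol\theta_1\rangle-\frac\kappa2\|\boldsymbol\theta_1\|^2\ge f_K(\mu,\kappa)-\delta,\tag{A1}$$

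$$\mu^2\sigma^2+\|\mu\boldsymbol\theta_0-\kappa\boldsymbol\theta_1\|^2\le\zeta+\delta.\tag{A2}$$

**Proof.** For $\kappa>0$, the maximizer defining $f_K$ is the projection $\boldsymbol\theta(\mu,\kappa)=\Pi_K((\mu\boldsymbol\theta_0+\mathbf h)/\kappa)$. Define the deterministic functions

$$a(\mu,\kappa)=\mathbb E\langle\boldsymbol\theta(\mu,\kappa),\boldsymbol\theta_0\rangle,\qquad q(\mu,\kappa)=\mathbb E\|\boldsymbol\theta(\mu,\kappa)\|^2.$$

Then $(a,-q/2)$ is a subgradient of $F_K$. Fix a small $t\in(0,1)$, and let $\sqrt\delta\le t/2$. Since $\Pi_K$ is nonexpansive, $a$ and $q$ are $C_t$-Lipschitz on bounded sets where $\kappa\ge t/2$. Constants in this proof do not depend on $p$, $K$ or $\delta$.

Work on the event that $|\|\boldsymbol\theta_0\|^2-\sigma_\theta^2|\le\delta$ and that $|f_K-F_K|\le\delta/2$ within distance 2 of $\Lambda$. Suppose that (A1) and (A2) hold, and put $a_1=\langle\boldsymbol\theta_1,\boldsymbol\theta_0\rangle$ and $q_1=\|\boldsymbol\theta_1\|^2$. For $(\mu',\kappa')$ in that neighborhood, (A1) gives

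$$F_K(\mu',\kappa')\ge F_K(\mu,\kappa)+(\mu'-\mu)a_1-\tfrac12(\kappa'-\kappa)q_1-2\delta.$$

For $\kappa'>0$, write $a'=a(\mu',\kappa')$ and $q'=q(\mu',\kappa')$. Adding the subgradient inequality at $(\mu',\kappa')$ yields

$$(\mu'-\mu)(a_1-a')-\tfrac12(\kappa'-\kappa)(q_1-q')\le2\delta.\tag{A3}$$

There are two cases.

- If $\kappa\ge t$, apply (A3) at $(\mu\pm\sqrt\delta,\kappa)$ and $(\mu,\kappa\pm\sqrt\delta)$. This gives $|a_1-a(\mu,\kappa)|+|q_1-q(\mu,\kappa)|\le C_t\sqrt\delta$. Then set $(\mu',\kappa')=(\mu,\kappa)$.
- If $\kappa<t$, set $(\mu',\kappa')=(\mu+t,\kappa+t)$. Then (A3) gives $q'-2a'\le q_1-2a_1+4\delta/t$, and both $\kappa$ and $\kappa'$ are at most $2t$.

In either case, $\boldsymbol\theta_1\in B$ and (A2) imply

$$\begin{aligned}\sigma_\theta^2-2a'+q'&\le\mathsf R_\star-\varepsilon+C_t\sqrt\delta,\\ \mu'^2(\sigma^2+\sigma_\theta^2)-2\mu'\kappa'a'+\kappa'^2q'&\le\zeta+Ct+C_t\sqrt\delta.\end{aligned}\tag{A4}$$

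These inequalities concern only the deterministic functions $a$ and $q$, so we may now regard $(\mu',\kappa')$ as fixed. Define

$$\phi(z)=\frac1p\sum_{j=1}^p\mathbb E\big[\theta_j(\mu',\kappa')\mid\mu'\theta_{0,j}+h_j=z\big].$$

Because $\Pi_K$ is monotone and nonexpansive, and the coordinates are independent, $\kappa'\phi\in\mathcal D$. Independence and Jensen's inequality give

$$\mathbb E[\Theta\phi(\mu'\Theta+H)]=a',\qquad\mathbb E\,\phi(\mu'\Theta+H)^2\le q'.$$

For small $\delta$, the first line of (A4) forces $a'>0$. As $\phi$ is nondecreasing and $\mathbb E\Theta=0$, this forces $\mu'>0$.

Thus, $\tau=1/\mu'$, $c=\kappa'/\mu'$ and $\eta(y)=\phi(\mu'y)$ form an admissible triple at the ratio $\zeta+Ct+C_t\sqrt\delta$. Its value is at most $\mathsf R_\star-\varepsilon+C_t\sqrt\delta$. Choosing first $t$ and then $\delta$ small contradicts the right-continuity in Lemma A3. □

#### Appendix A.3.2. Primal and Auxiliary Problems

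Put $s_p^2=\sigma_p^2+\|\boldsymbol\theta_0\|^2$ and $\mathbf e=\bar{\mathbf y}/s_p\sim\mathsf N(\mathbf 0,\mathbf I_n)$. Let

$$\mathbf S=\Big(\mathbf I_p-\frac{\boldsymbol\theta_0\boldsymbol\theta_0^\top}{ps_p^2}\Big)^{1/2},\qquad x(\boldsymbol\theta)=\frac{\langle\boldsymbol\theta,\boldsymbol\theta_0\rangle}{s_p},\qquad b(\boldsymbol\theta)=\|\mathbf S\boldsymbol\theta\|.$$

Then $x^2+b^2=\|\boldsymbol\theta\|^2$ and $b\ge(\sigma_p/s_p)\|\boldsymbol\theta\|$. Conditionally on $(\boldsymbol\theta_0,\mathbf y)$, Gaussian regression gives

$$\mathbf A\boldsymbol\theta=x(\boldsymbol\theta)\mathbf e+\mathbf G\mathbf S\boldsymbol\theta/\sqrt p$$

with a standard Gaussian matrix $\mathbf G$. Write $\mathbb P_0$ for this conditional probability.

For a nonempty compact convex set $Z\subset\mathbb R^n$, define the signed distance

$$d_Z(\mathbf z)=\max_{\|\mathbf w\|=1}\ \min_{\mathbf z'\in Z}\langle\mathbf w,\mathbf z-\mathbf z'\rangle.$$

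It is convex and 1-Lipschitz, and it decreases as $Z$ grows. Maximizing over $\|\mathbf w\|\le1$ instead gives the ordinary distance. The AO associated with $\min_{\boldsymbol\theta\in K}\mathrm{dist}(\mathbf A\boldsymbol\theta,Z)$ is therefore the positive part of

$$\Gamma(K,Z)=\min_{\boldsymbol\theta\in K}\big\{d_Z\big(x(\boldsymbol\theta)\mathbf e+b(\boldsymbol\theta)\mathbf g\big)-\langle\mathbf h,\mathbf S\boldsymbol\theta\rangle\big\},$$

where $\min\emptyset=+\infty$. For compact convex $K$ and $Z$ determined by $(\boldsymbol\theta_0,\mathbf y)$, the CGMT with $t\downarrow0$ gives

$$\mathbb P_0(\mathbf AK\cap Z\ne\emptyset)\le2\mathbb P_0(\Gamma\le0),\qquad\mathbb P_0(\mathbf AK\cap Z=\emptyset)\le2\mathbb P_0(\Gamma>0).\tag{A5}$$

Let $D_Z(x,b)=\mathbb E_{\mathbf g}\,d_Z(x\mathbf e+b\mathbf g)$. This function is convex on $\mathbb R^2$ and even in $b$. It is $\sqrt{\zeta_p}$-Lipschitz, where $\zeta_p=\max\{\|\mathbf e\|^2,n/p\}\xrightarrow{P}\zeta$.

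Use Gaussian concentration on a finite net of pairs $(x,b)$, and note that $\mathbf I_p-\mathbf S$ has rank and norm at most one. For $K\subset\mathbb B_M$, this gives

$$\Gamma(K,Z)=\min_{\boldsymbol\theta\in K}\big\{D_Z(x(\boldsymbol\theta),b(\boldsymbol\theta))-\langle\mathbf h,\boldsymbol\theta\rangle\big\}+o_P(1).\tag{A6}$$

#### Appendix A.3.3. Reduction to Finitely Many Sets

Apply Lemma A4 with $\mu_0=2\sqrt\zeta/\sigma$ and $\kappa_0=\mu_0\sqrt{\sigma^2+\sigma_\theta^2}/m_0$, and put $\delta'=\delta/6$. We may assume that the penalty is finite somewhere on $\mathbb B_M$, and that the loss, as a function of $\mathbf A\boldsymbol\theta$, is finite somewhere on $\mathbb B_{M'}$. Otherwise no solution lies in $B$.

Form two increasing chains of nonempty compact convex sets.

- Let $K_{\min}$ be the set of minimizers of $\mathcal P$ on $\mathbb B_M$. The first chain runs through the sets $K_{\min}\cap\mathbb B_t$, starting from a single point. It continues through the sublevel sets of $\mathcal P$ in $\mathbb B_M$.
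- The second chain consists of the sublevel sets of the loss in $\mathbb B_{M'}$, starting from its set of minimizers there.

End each chain with the closure of its union. Both chains are continuous in the Hausdorff metric. Right-continuity follows from compactness, and left-continuity follows by moving points toward a minimizer.

Along the chains, $F_K$ and $D_Z$ vary monotonically and continuously. On the event $\zeta_p\le\zeta+1$, they are uniformly bounded and uniformly Lipschitz on $\Lambda$ and on $\{x^2+b^2\le M^2\}$, respectively. Sum each function over a fine net of its domain, and cut the chain whenever this sum has moved by a small fixed amount.

We obtain $K_0\subset\dots\subset K_N$ and $Z_0\subset\dots\subset Z_N$, including both ends of each chain, such that on those domains

$$0\le F_{K_i}-F_{K_{i-1}}\le\delta',\qquad0\le D_{Z_{j-1}}-D_{Z_j}\le\delta'.\tag{A7}$$

Here $N$ does not depend on $p$, the $K_i$ are deterministic, and the $Z_j$ depend only on $(\boldsymbol\theta_0,\mathbf y)$. Put $Z_{-1}=Z_0$.

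Suppose that $\widehat{\boldsymbol\theta}_\alpha\in B$ for some $\alpha$. Let $i,j\ge0$ be minimal with $\widehat{\boldsymbol\theta}_\alpha\in K_i$ and $\mathbf A\widehat{\boldsymbol\theta}_\alpha\in Z_j$. The deterministic point $K_0$ has risk at least $\sigma_\theta^2-o_P(1)$, so $i\ge1$ w.h.p. Then

$$\mathbf A(K_i\cap B)\cap Z_j\ne\emptyset\qquad\text{and}\qquad\mathbf AK_{i-1}\cap Z_{j-1}=\emptyset.\tag{A8}$$

Indeed, a point of $K_{i-1}$ mapped into $Z_{j-1}$ would have no larger loss than $\widehat{\boldsymbol\theta}_\alpha$. It would also have either a smaller penalty, or the same penalty and a smaller norm. Both alternatives are impossible.

The event (A8) does not involve $\alpha$. It remains to show that its probability vanishes for each fixed $(i,j)$.

#### Appendix A.3.4. Comparing the Auxiliary Problems

Put $\Gamma^+=\Gamma(K_i\cap B,Z_j)$ and $\Gamma^-=\Gamma(K_{i-1},Z_{j-1})$. We claim that

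$$\Gamma^+\ge\Gamma^-+\delta'\quad\text{w.h.p.}\tag{A9}$$

Let $D=D_{Z_{j-1}}$ and $V(\boldsymbol\theta)=D(x(\boldsymbol\theta),b(\boldsymbol\theta))-\langle\mathbf h,\boldsymbol\theta\rangle$. Suppose that the inequality in (A9) fails. By (A6) and (A7), apart from an event of vanishing probability, some $\boldsymbol\theta_1\in K_i\cap B$ satisfies

$$V(\boldsymbol\theta_1)\le\min_{K_{i-1}}V+3\delta'.$$

On $\{b\ge0\}$, the function $D$ is the supremum of its global affine minorants $d-ux+vb$ with $v\ge0$. These form a convex set, and each satisfies $u^2+v^2\le\zeta_p$. Since $b(\boldsymbol\theta)$ is convex, the minimax theorem applies on $K_{i-1}$. It gives a minorant whose substitution for $D$ lowers $\min_{K_{i-1}}V$ by at most $\delta'$. For this minorant,

$$J(\boldsymbol\theta_1)\le\min_{K_{i-1}}J+4\delta',\qquad J(\boldsymbol\theta):=v\,b(\boldsymbol\theta)-u\,x(\boldsymbol\theta)-\langle\mathbf h,\boldsymbol\theta\rangle.$$

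Write $x_1=x(\boldsymbol\theta_1)$ and $b_1=b(\boldsymbol\theta_1)$. Set $\kappa=v/b_1$ and $\mu=(u+\kappa x_1)/s_p$. The inequalities $vb\le\kappa(b^2+b_1^2)/2$ and $b^2\le\|\boldsymbol\theta\|^2-2x_1x+x_1^2$ give

$$J(\boldsymbol\theta)\le\frac\kappa2\|\boldsymbol\theta\|^2-\langle\mu\boldsymbol\theta_0+\mathbf h,\boldsymbol\theta\rangle+\frac\kappa2\|\boldsymbol\theta_1\|^2,$$

with equality at $\boldsymbol\theta_1$. Consequently,

$$\langle\mu\boldsymbol\theta_0+\mathbf h,\boldsymbol\theta_1\rangle-\frac\kappa2\|\boldsymbol\theta_1\|^2\ge f_{K_{i-1}}(\mu,\kappa)-4\delta'.$$

Moreover,

$$\mu^2\sigma_p^2+\|\mu\boldsymbol\theta_0-\kappa\boldsymbol\theta_1\|^2=(\mu s_p-\kappa x_1)^2+\kappa^2b_1^2=u^2+v^2\le\zeta_p.$$

This identity and $b_1\ge m_0\sigma_p/s_p$ show that, w.h.p., $(\mu,\kappa)\in\Lambda$ and (A2) holds. By (A7) and concentration, $f_{K_{i-1}}\ge f_{K_i}-2\delta'$ on $\Lambda$ w.h.p. Hence (A1) holds with $K=K_i$. Lemma A4 excludes this event, which proves (A9).

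Finally, $\Gamma^-$ is $M/\sqrt p$-Lipschitz in each of $\mathbf g$ and $\mathbf h$ for the Euclidean norm. It is therefore within $o_P(1)$ of its conditional mean $\bar\Gamma$ given $(\boldsymbol\theta_0,\mathbf y)$.

On $\{\bar\Gamma\le-\delta'/2\}$, we have $\Gamma^-<0$ w.h.p., and (A5) excludes the second condition in (A8). On the complement, (A9) gives $\Gamma^+>0$ w.h.p., and (A5) excludes the first. A union bound over $(i,j)$ completes the proof. □

### Appendix A.4. Attainability: Proof of Theorem 2

The following is a standard CGMT calculation. We include it because our penalties need not be finite, smooth or strongly convex.

**Lemma A5.** *Let $(\xi,\tau)$ be tight, with $\xi=\mathrm{prox}_{\widetilde{\mathcal P}}$ and $\beta:=\zeta-\mathbb E\xi'>0$. Take $\alpha=2(1-\sigma_e^2)\beta$ and any box containing the range of $\xi$. Then (1) has a solution w.h.p., and*

$$\langle\widehat{\boldsymbol\theta},\boldsymbol\theta_0\rangle\xrightarrow{P}\mathbb E[\Theta\xi],\qquad\|\widehat{\boldsymbol\theta}\|^2\xrightarrow{P}\mathbb E\xi^2.$$

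**Proof.** The domain of $\widetilde{\mathcal P}$ lies in the closure of the range of $\xi$, so the penalty already enforces the box. Up to a positive factor, the objective is

$$\tfrac12\|\mathbf A\boldsymbol\theta-\bar{\mathbf y}\|^2+\beta\bar{\mathcal P}(\boldsymbol\theta),\qquad\bar{\mathcal P}(\boldsymbol\theta)=\frac1p\sum_j\widetilde{\mathcal P}(\theta_j).$$

Restrict it to $T=\{\|\boldsymbol\theta-\boldsymbol\theta_0\|^2\le r(\xi,\tau)+1\}$ and condition on $\boldsymbol\theta_0$. Apply the CGMT with $\mathbf G=[\sqrt p\,\mathbf A,\boldsymbol\omega]$ and $\mathbf r=(\boldsymbol\theta-\boldsymbol\theta_0,-\sqrt p\,\sigma_p)$. Uniformly on $T$, up to $o_P(1)$, the auxiliary objective is

$$W(\boldsymbol\theta)=\tfrac12\big(\sqrt\zeta\,\ell(\boldsymbol\theta)-\langle\mathbf h,\boldsymbol\theta-\boldsymbol\theta_0\rangle\big)_+^2+\beta\bar{\mathcal P}(\boldsymbol\theta),\qquad\ell(\boldsymbol\theta)=\sqrt{\sigma^2+\|\boldsymbol\theta-\boldsymbol\theta_0\|^2}.$$

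Let $\boldsymbol\theta^\circ=\xi(\boldsymbol\theta_0+\tau\mathbf h)$, with $\xi$ applied coordinatewise. By the law of large numbers and Stein's identity, $\ell(\boldsymbol\theta^\circ)\to\sqrt\zeta\,\tau$, and the expression in parentheses tends to $\tau\beta$. The function $\widetilde{\mathcal P}(\xi(y))$ is a Moreau envelope minus $(y-\xi(y))^2/2$, so it grows at most quadratically. Hence $W(\boldsymbol\theta^\circ)$ converges to a finite constant.

Use $\frac12z_+^2\ge\tau\beta z-\frac12\tau^2\beta^2$ and the subgradient $\boldsymbol\theta_0+\tau\mathbf h-\boldsymbol\theta^\circ$ of $\bar{\mathcal P}$ at $\boldsymbol\theta^\circ$. The terms in $\mathbf h$ cancel. Uniformly on $T$, we obtain

$$\begin{aligned}W(\boldsymbol\theta)-W(\boldsymbol\theta^\circ)&\ge\beta\big[\ell(\boldsymbol\theta^\circ)\big(\ell(\boldsymbol\theta)-\ell(\boldsymbol\theta^\circ)\big)-\langle\boldsymbol\theta^\circ-\boldsymbol\theta_0,\boldsymbol\theta-\boldsymbol\theta^\circ\rangle\big]-o_P(1)\\&\ge c_0\|\boldsymbol\theta-\boldsymbol\theta^\circ\|^2-o_P(1),\end{aligned}$$

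with $c_0>0$, because $\ell$ is strongly convex on $T$.

Let $T_\varepsilon$ be the part of $T$ where at least one of the two statistics differs from its claimed limit by $\varepsilon$ or more. W.h.p., the auxiliary minimum over $T_\varepsilon$ exceeds the limiting minimum over $T$ by a fixed amount. The CGMT therefore excludes $T_\varepsilon$ for the restricted primal minimizers. For small $\varepsilon$, the set $T_\varepsilon$ contains the boundary of $T$ w.h.p. By convexity, the restricted and unrestricted minimizers then coincide. □

To prove Theorem 2, take an optimal triple $(\tau,c,\eta)$.

Suppose first that $c>0$. By Lemma A3, $c\eta=\xi_{\gamma,\tau}$ forms a tight pair with similarity $\varrho_\star$. For every tight pair of this form, Lemma A2(c) gives $\beta\ge\sigma^2/\tau^2>0$, so Lemma A5 applies.

When $\Theta$ is bounded, we always have $c>0$. Clipping to $[\gamma\theta_{\min},\gamma\theta_{\max}]$ preserves $\mathcal D$ and does not increase the objective in (6). By uniqueness, the range of $\xi_{\gamma,\tau}$ lies in that interval. This proves (ii).

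If $c=0$, then $\tau=\tau_0$. Choose a bounded nondecreasing Lipschitz function $\phi$ with $\varrho(\phi,\tau_0)>\varrho_\star-\varepsilon$. Uniformly in $\tau$, we have $r(t\phi,\tau)=\sigma_\theta^2+O(t)$. For small $t>0$, there is therefore a tight pair $(t\phi,\tau_t)$, with $\tau_t\to\tau_0$ and $t\,\mathbb E\phi'<\zeta$. Lemma A5 completes the proof of (i). □

### Appendix A.5. The Dichotomy: Proof of Theorem 3

If $(\xi,\tau)$ is feasible and $\lambda>1$, Lemma A1(b) gives $\sigma^2+\mathrm{mmse}(\lambda\tau)<\zeta\lambda^2\tau^2$. Hence $\tau_{\rm B}\le\tau_{\rm LS}$. Since $(\tau_{\rm LS},1,\xi_{1,\tau_{\rm LS}})$ is admissible,

$$\mathsf R_{\rm B}\le\mathrm{mmse}(\tau_{\rm LS})\le\mathsf R_\star\le\mathsf R_{\rm LS}.$$

Let $p_\tau$ be the density of $Y_\tau$. Tweedie's formula $m_\tau(y)=y+\tau^2(\log p_\tau)'(y)$ shows that $m_\tau\in\mathcal D$ exactly when $p_\tau$ is log-concave. If this holds at $\tau_{\rm B}$, then $\tau_{\rm LS}=\tau_{\rm B}$, and all four quantities coincide.

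Assume now that $p_{\tau_{\rm B}}$ is not log-concave. We claim that every optimal triple satisfies

$$c\eta\ne\xi_{1,\tau}.\tag{A10}$$

Suppose instead that $\xi:=c\eta=\xi_{1,\tau}$. Write $m=m_\tau$ and $\psi=\mathrm{id}-\xi$. We have $\xi\ne0$, since a small positive multiple of the identity has lower risk than zero. Thus, $\varrho(\xi,\tau)=\varrho_\star$. We also have $\xi\ne m$. Otherwise, tightness and $\tau\ge\tau_{\rm B}$ would give $\tau=\tau_{\rm B}$ and $m_{\tau_{\rm B}}\in\mathcal D$.

Put $a=\mathbb E[\Theta\xi]$ and $q=\mathbb E\xi^2$. By Lemma A2(a),

$$q-a=\mathbb E[(\xi-m)\xi]=\mathbb E[(\xi-m)Y_\tau]\le0.$$

If equality held, applying Lemma A2(a) to $\mathrm{id}\pm\phi$ would give $\mathbb E[(\xi-m)\phi]=0$ for every 1-Lipschitz $\phi$. This would force $\xi=m$. Hence $0<q<a$.

The function $\psi$ is nonconstant, since otherwise $\mathbb E\xi=0$ would give $\xi=\mathrm{id}$ and $q>a$. Let $\phi(y)=\psi(\max\{-T,\min\{y,T\}\})$, with $T$ large enough that $\phi$ is nonconstant. Both $\psi+\phi$ and $\psi-\phi$ are nondecreasing, so Lemma A2(a) gives $\mathbb E[(\xi-m)\phi]=0$. Also $\mathbb E[\xi\phi]>0$, because $\xi$ and $\phi$ are nonconstant and nondecreasing, and $\mathbb E\xi=0$.

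By Lemma A2(b), $\xi_t=\xi-t\phi$ belongs to $\mathcal D$ for small $t>0$. Moreover,

$$r(\xi_t,\tau)=r(\xi,\tau)+t^2\,\mathbb E\phi^2,\qquad\frac{d}{dt}\log\varrho(\xi_t,\tau)\Big|_{t=0}=\mathbb E[\xi\phi]\Big(\frac1q-\frac1a\Big)>0.$$

Apply Lemma A1(b) to $\xi_t$ with $\lambda=(1-t^2\mathbb E\phi^2/\sigma^2)^{-1/2}$. The resulting pair is feasible, and its output differs from $\xi_t(Y_\tau)$ by $O(t^2)$ in $L^2$. For small $t$, its similarity exceeds $\varrho_\star$. This contradiction proves (A10).

If $\mathsf R_\star=\mathsf R_{\rm LS}$, the triple $(\tau_{\rm LS},1,\xi_{1,\tau_{\rm LS}})$ would be optimal, contrary to (A10). Hence $\mathsf R_\star<\mathsf R_{\rm LS}$.

For an optimal triple, (A10) and uniqueness in (6) show that $(\xi_{1,\tau},\tau)$ satisfies (4) strictly. Lemma A1(a) then gives $\tau>\tau_{\rm LS}$. Consequently,

$$\mathsf R_\star\ge\mathrm{mmse}(\tau)>\mathrm{mmse}(\tau_{\rm LS}),\qquad r(c\eta,\tau)=\zeta\tau^2-\sigma^2>\mathsf R_{\rm LS}.$$

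Finally, every maximizer in (7) yields an optimal triple with $c\eta=\xi_{\gamma,\tau}$. By (A10), $\gamma<1$. □
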